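# Computation by Neuron Populations in the Algebra of Convex Cones: First-Order Completeness and Undecidability of the Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nilsson models a neuron population as an operator, conic rejection, on finitely generated convex cones. He asks whether a high-level language can be compiled into networks of such operators, and whether it can be recovered from them. We answer both questions for the exact algebra, with finite-dimensional populations and fixed rational transmission maps and constants.

A property of cones is decided by a feedforward circuit if and only if it is first-order definable over the real field. A cone-valued operation is computed if and only if it is first-order definable and each output generator arises from the input generators by boundedly many arithmetic operations. When quantifiers range over the coordinates of the input generators, the least number of quantifier blocks equals the least number of rejections, up to an absolute additive constant. Each additional rejection increases the computing power, however wide the populations are.

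Finally, equivalence of circuits is undecidable, even without maps and constants. In every real Hilbert space of sufficiently large dimension, the identities of finitely generated cones under sum, reflection and rejection form a $\Pi^0_1$-complete set. They therefore have no recursively enumerable axiomatization.

**Significance statement:** The cone algebra has been proposed as a machine language for neuron populations. In its idealized, noise-free form, it turns out to correspond exactly to a database query language. Programs can be translated into circuits and back, but no algorithm can always tell whether two circuits do the same thing.

**Keywords:** algebra of convex cones, conic rejection, Moreau decomposition, first-order logic, depth hierarchy, equational theory.

## 1 Introduction

### 1.1 The search for a language

McCulloch and Pitts (1943) proposed a calculus of idealized neurons, and Kleene (1956) determined exactly what its networks can express. Nilsson (2023) proposes a calculus one level higher. A sequence of population messages represents a convex cone, and a plastic population rejects one cone from another. He derives projection and intersection from this primitive and builds adaptive filters from it. His discussion ends with two possibilities: a programming language that compiles into the algebra, and a "disassembler" that recovers the function of a network.

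There are reasons to expect such a language to be weak. Every intermediate result is convex, so sum is not disjunction and the polar is not set complement. Every gate treats all the generators of a cone at once, and no gate multiplies two signals. We show that rejection overcomes all three obstacles.

### 1.2 A simple circuit model

Throughout, a *cone* is the set $\operatorname{Conic}(F)$ of non-negative combinations of a finite set $F$, called a *frame*. We call $\{0\}=\operatorname{Conic}(\emptyset)$ the *empty* cone. Let $P_b$ be the nearest-point map onto $b$. The polar, rejection and projection are

$$
\neg b=\{z\mid \langle z,y\rangle\le 0\text{ for all }y\in b\},
$$

$$
a\,\neg\, b=\operatorname{Conic}\{x-P_bx\mid x\in a\},\qquad a\,\llcorner\, b=\operatorname{Conic}\{P_bx\mid x\in a\}.
$$

Lemma 1 below shows that the last two are again finitely generated.

A *circuit* is a finite acyclic network with inputs $a_1,\dots,a_s$ and one output. Each wire carries a cone in a space $\mathbb R^n$ fixed for that wire. The gates are

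- constant cones with rational frames;
- transmission maps $a\mapsto Ma$, with $M$ a fixed rational matrix;
- sums $a+b$;
- rejections $a\,\neg\, b$.

Nilsson's population computes $-(a\,\neg\, b)$, so the rejections count the adaptive populations. The *width* of a circuit is the largest dimension of a wire. Its *depth* is the largest number of rejections on a path. It *decides* a property if its output is non-empty exactly when the inputs have the property.

One circuit must work for all input cones of the given dimensions. There is no bound on the size of their frames.

### 1.3 A language of cones

A *first-order formula* is built from integer polynomial inequalities and conditions $x\in a_i$, using Boolean connectives and quantifiers over $\mathbb R$. An operation $f$ on cones is *first-order* if one such formula defines the condition $u\in f(a_1,\dots,a_s)$ for all inputs.

The *canonical frame* $F(a)$ of $a\subseteq\mathbb R^n$ is the vertex set of the polytope $a\cap[-1,1]^n$. Let $D\subseteq[-1,1]$ consist of $0$, $1$ and all coordinates occurring in the canonical frames of the inputs. For a finite set $X\subseteq \mathbb R$, put

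$$
X_0=X\cup\{0,1\},\qquad X_{j+1}=\{x-y,\ xy\mid x,y\in X_j\}.
$$

An operation is *arithmetically bounded* if, for some $j$ independent of the inputs, its output always has a frame with coordinates in $D_j$.

A *frame formula* has atoms $p(x)\ge0$ and $h(x)\in a_i$, where $p$ is an integer polynomial and $h$ an integer polynomial map. Its quantifiers range over $D$. A *program* is a finite sum of clauses

$$
\operatorname{Conic}\{g(x)\mid x\in D^k,\ \psi(x)\},\tag{1}
$$

where $g$ is an integer polynomial map and $\psi$ is a frame formula in prenex form. A clause corresponds to the database query "select $g$ from $D^k$ where $\psi$". A program has *$q$ blocks* if each of its formulas has at most $q$ blocks of like quantifiers.

### 1.4 The main theorems

**Theorem 1 (Completeness).** *For an operation on finitely generated cones, with fixed input and output dimensions, the following are equivalent.*

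1. *It is computed by a circuit.*
2. *It is defined by a program.*
3. *It is first-order and arithmetically bounded.*

*The translations are effective, given the bound $j$ in (3). If $r$ is the least number of rejections in a circuit for the operation, and $q$ the least number of blocks in a program for it, then*

$$
q-1\le r\le q+32.\tag{2}
$$

*In particular, a property of cones is decided by a circuit if and only if it is first-order.*

The last assertion follows by considering the operation with values $\mathbb R_+$ and $\{0\}$. For general operations, arithmetic boundedness cannot be omitted. For instance, the ray through $(1,\sqrt2)$ is first-order definable, but circuits send rational cones to rational cones.

**Theorem 2 (Hierarchy).**

1. *For every $r\ge0$, some operation, in suitable dimensions, is computed with $r+1$ rejections but not with $r$ rejections at any width.*
2. *No circuit decides whether a cone in $\mathbb R^3$ has an even number of extreme rays.*
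3. *In all sufficiently large dimensions, rejection cannot be expressed by sums, intersections, polars, rational maps and rational constants.*

A *pure term* is built from variables by sum, reflection $a\mapsto -a$ and rejection alone.

**Theorem 3 (Undecidability).** *There is an integer $N_0$ with the following property. In every real Hilbert space of dimension at least $N_0$, finite or infinite, the identities between pure terms that hold for all finitely generated cones form a $\Pi^0_1$-complete set. This set is therefore undecidable and has no recursively enumerable axiomatization.*

### 1.5 Outline of the paper

Sect. 2 collects basic tools and translates circuits into programs. Sect. 3 constructs the compiler and completes the proof of Theorem 1. Sect. 4 proves Theorem 2 and treats recurrent networks. Sect. 5 eliminates maps and constants and proves Theorem 3. The results are summarized in Sect. 6. Related work and limitations are discussed in Sect. 7, and Sect. 8 concludes.

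## 2 Representation and manipulation of cones

### 2.1 Known results

We use standard polyhedral facts freely. These include $\neg\neg a=a$ and Carathéodory's theorem that a point of a cone in $\mathbb R^n$ is a non-negative combination of at most $n$ frame vectors. We also use the following theorems.

**Moreau decomposition** (Moreau, 1962). We have $y=P_b(y+z)$ if and only if

$$
y\in b,\qquad z\in\neg b,\qquad \langle y,z\rangle=0.
$$

In this case $z=P_{\neg b}(y+z)$. We call $(y,z)$ a *Moreau pair* for $b$.

**Quantifier elimination** (Tarski, 1951). Every formula of the ordered real field is effectively equivalent to a quantifier-free formula. In particular, its sentences are decidable.

**Natural–active collapse** (Benedikt and Libkin, 2000). Consider a first-order formula over the ordered real field with additional symbols for finite relations. It can be effectively converted into a formula whose quantifiers range only over the set of numbers occurring in those relations. The two formulas agree for all real values of the free variables and all finite relations for which this set is non-empty.

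**Boolean lower bounds.** Consider Boolean circuits of unbounded fan-in. For every $d$ there is a $k$ such that the property

$$
\exists i_1\,\forall i_2\,\exists i_3\cdots\ (i_1,\dots,i_k)\in R\tag{3}
$$

of relations $R\subseteq\{1,\dots,n\}^k$ has no circuits of depth $d$ and size polynomial in $n$ (Sipser, 1983). Parity has no circuits of bounded depth and polynomial size (Furst et al., 1984).

**Diophantine representation** (Matiyasevich, 1970). Every recursively enumerable set of natural numbers has the form $\{k\mid \exists x\in\mathbb N^l:\ p(k,x)=0\}$ for an integer polynomial $p$.

### 2.2 Linear systems and parallel populations

The polar $\neg b=\mathbb R^n\,\neg\, b$ has depth one, and the projection $a\,\llcorner\, b=a\,\neg\,(\neg b)$ has depth two. For rational matrices $M$ and $A_i$, the *linear system*

$$
\{Mx\mid A_ix\in c_i\text{ for all }i\}=M\Big(\neg\sum_iA_i^T(\neg c_i)\Big)\tag{4}
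$$

has depth two in the cones $c_i$. Linear equations and inequalities are included by taking $c_i=\{0\}$ or $c_i=\mathbb R_+$.

Maps and sums suffice to form Cartesian products and to extract their factors. Moreover,

$$
(a\times a')\,\neg\,(b\times b')=(a\,\neg\, b)\times(a'\,\neg\, b').\tag{5}
$$

All rejections at the same depth can therefore be merged into one. Thus the least depth of an operation equals its least number of rejections.

### 2.3 Polytopes and finite relations

We represent a polytope $Q$ by the cone $\widehat Q=\operatorname{Conic}(\{1\}\times Q)$. For a finite relation $R\subseteq\mathbb R^k$, put

$$
\nu(x)=(x_1,x_1^2,\dots,x_k,x_k^2),\qquad \langle R\rangle=\operatorname{Conic}\{(1,\nu(x))\mid x\in R\}.
$$

For fixed $x$, the quantity $\|x'-x\|^2$ is an affine function of $\nu(x')$. Hence every point of $\nu(R)$ is a vertex of $\operatorname{conv}\nu(R)$, and

$$
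(1,\nu(x))\in\langle R\rangle\iff x\in R.\tag{6}
$$

If $R\subseteq[-1,1]^k$, the canonical frame of $\langle R\rangle$ consists of $0$ and the vectors $(1,\nu(x))$ with $x\in R$.

**Example 1 (Semantic networks).** Give entities and predicates distinct rational names in $[0,1]$. A finite set $R$ of subject–predicate–object triples then becomes one cone $\langle R\rangle\subseteq\mathbb R^7$. By (6), the query "all umbrellas or raincoats that are not red" is a clause (1) with $g(x)=(1,x,x^2)$. Theorem 1 provides one circuit that answers it exactly, for networks of every size.

### 2.4 The frame of a rejection

**Lemma 1.** *For every $n$ there is a computable $j$ with the following property. Suppose that $a,b\subseteq\mathbb R^n$ have frames with coordinates in $X$. Then $a\,\neg\, b$ is generated by the second components of those Moreau pairs $(y,z)$ for $b$ that have coordinates in $X_j$ and satisfy $y+z\in a$.*

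*Proof.* First consider a cone in $\mathbb R^d$ defined by homogeneous linear inequalities with coefficients in $X$. Its intersection with each orthant is generated by extreme rays. Each such ray is determined by $d-1$ independent tight inequalities, so Cramer's rule gives a generator whose coordinates are signed minors. The cone therefore has a frame with coordinates in $X_i$, where $i$ depends only on $d$. Applying this to the polar shows that a cone with a frame over $X$ is defined by inequalities over $X_i$.

For a subset $I$ of the frame of $b$, let

$$
C_I=\{(y,z)\mid y\in\operatorname{Conic}(I),\ z\in\neg b,\ z\perp I,\ y+z\in a\}.
$$

The union of the $C_I$ is exactly the set of Moreau pairs with $y+z\in a$. Indeed, if $z\in\neg b$ is orthogonal to a positive combination of frame vectors, it is orthogonal to each of them. By the first paragraph, each $C_I$ is defined by inequalities over $X_i$. It therefore has a frame over $X_j$, with $j$ depending only on $n$. ∎

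### 2.5 From circuits to programs

We now show that a circuit of depth $r$ is equivalent to a program with $r+1$ blocks.

Scaling a map by a positive integer does not change its action on cones, so we may take all maps and constants to be integral. Passing through the gates in order and using Lemma 1, we obtain a frame for every wire. There is one $j$, independent of the inputs, such that all these frames and all the Moreau pairs used have coordinates in $D_j$.

The set $D_j^n$ is the union of the images of some $D^k$ under finitely many fixed integer polynomial maps. A quantifier over $D_j^n$ can therefore be replaced by a finite disjunction or conjunction of blocks of like quantifiers over $D$.

Write $\Sigma_q$ for the frame formulas equivalent to prenex ones with $q$ alternating blocks, possibly empty, of which the first is existential. This class is closed under conjunction, disjunction, polynomial substitution and existential quantification. We claim that, for a wire $c$ of depth $r$, the condition $u\in c$ on a real vector $u$ is $\Sigma_{r+1}$.

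For inputs and constants it is quantifier-free. For each other gate, the following condition $\gamma(v)$ selects a frame of the output from $D_j^n$.

- For $a+b$: $v\in a$ or $v\in b$.
- For $Ma$: $v=Mv'$ for some $v'\in a$ with coordinates in $D_j$.
- For $a\,\neg\, b$: some $y\in D_j^n$ satisfies $y\in b$, $y+v\in a$ and $\langle y,v\rangle=0$, and every $w\in D_j^n$ satisfies $w\notin b$ or $\langle w,v\rangle\le0$.

In the last case, membership in $a$ and in $b$ is $\Sigma_r$ by induction. Thus $\gamma$ is $\Sigma_{r+1}$ in all three cases. Now $u\in c$ holds exactly when there are $v_1,\dots,v_n\in D_j^n$ satisfying $\gamma$ with $u\in\operatorname{Conic}\{v_1,\dots,v_n\}$. This last condition is quantifier-free by Tarski's theorem, which proves the claim.

The output $c$ equals $\operatorname{Conic}\{u\in D_j^n\mid u\in c\}$. This is a sum of clauses (1) with $r+1$ blocks, and the left inequality in (2) follows.

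## 3 Compilation into the algebra of convex cones

The compiler rests on three constructions. The first imposes one non-convex constraint before a conic hull is taken. The second uses it to evaluate polynomials at all vertices of a polytope simultaneously. The third complements a finite relation.

### 3.1 Complementarity by conic projection

A projection lets us constrain the sum $y+z$ of a Moreau pair. We need to constrain its two components separately.

**Lemma 2.** *A circuit of depth four maps $a\subseteq\mathbb R^n\times\mathbb R^n\times\mathbb R^k$ and $b\subseteq\mathbb R^n$ to*

$$
\operatorname{Conic}\{(y,z,w)\in a\mid (y,z)\text{ is a Moreau pair for }b\}.
$$

*Proof.* Form the cone $b'=\{(u,p)\mid u\in b,\ p\ge u\}$, with the componentwise order. This needs only a map, a constant and a sum. Let

$$
S=\{(y,z,w,u,p)\mid (y,z,w)\in a,\ (u,p)=P_{b'}(y+z,y)\}.
$$

Its conic hull is the projection

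$$
\{(y,z,w,y+z,y)\mid (y,z,w)\in a\}\ \llcorner\ (\mathbb R^{2n+k}\times b').
$$

Every point of $S$ satisfies $p\ge u$. It also satisfies $p\ge y$, because the residual $(y+z-u,\,y-p)$ lies in $\neg b'$ and $b'$ contains every $(0,e_i)$. Consequently, a positive combination of points of $S$ satisfies $p=u=y$ only if each of those points does.

For a point of $S$, the equations $p=u=y$ say that $P_{b'}(y+z,y)=(y,y)$. By Moreau's theorem, this means that $(y,y)\in b'$, $(z,0)\in\neg b'$ and $\langle y,z\rangle=0$. These conditions say exactly that $(y,z)$ is a Moreau pair for $b$.

It remains to impose $p=u=y$ on $\operatorname{Conic}(S)$ and delete $u$ and $p$. This is a linear system (4). ∎

### 3.2 Vertex selection by complementarity

**Lemma 3.** *Let $g$ and $h$ be rational polynomial maps on $\mathbb R^n$. There is a circuit of depth at most seven that, for every polytope $Q\subseteq[-1,1]^n$ and every cone $c$, maps $\widehat Q$ and $c$ to*

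$$
\operatorname{Conic}\{g(v)\mid v\text{ is a vertex of }Q,\ h(v)\in c\}.
$$

*Proof.* Let $d$ bound the degrees. For a word $\alpha=i_1\cdots i_l$ over $\{1,\dots,n\}$ of length $l\le d$, write $v^\alpha=v_{i_1}\cdots v_{i_l}$. Expand $g(v)=\sum g_\alpha v^\alpha$ and $h(v)=\sum h_\alpha v^\alpha$.

Introduce variables $y$, $z$ and $y^\alpha$ in $\mathbb R^{n+1}$, with coordinates numbered from zero. Impose the linear system

$$
z\pm(y_0e_i-y_ie_0)\in\neg\widehat Q\qquad(1\le i\le n),\tag{7}
$$

$$
y^{\emptyset}=y,\qquad y\pm y^\alpha\in\widehat Q,\qquad y_0^{\alpha i}=y_i^\alpha\quad(\text{the last for }|\alpha|<d),\tag{8}
$$

$$
\sum_\alpha h_\alpha y_0^\alpha\in c.\tag{9}
$$

Use Lemma 2 to require that $(y,z)$ be a Moreau pair for $\widehat Q$, and output $\sum g_\alpha y_0^\alpha$. The depth is at most $1+2+4$.

If $y_0=0$, then $y=0$. Since $\widehat Q$ contains no line, (8) forces every $y^\alpha$ to vanish, and the output is zero. In all other cases we may scale so that $y=(1,v)$ with $v\in Q$.

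*The variable $z$ tests whether $v$ is a vertex.* Put $\ell(x)=\langle z,(1,x)\rangle$. Condition (7) and the Moreau conditions together say

$$
\ell(v)=0,\qquad \ell(x)\le-\|x-v\|_\infty\quad\text{for all }x\in Q.\tag{10}
$$

If (10) holds, $v$ is the unique maximizer of $\ell$ on $Q$ and is a vertex. Conversely, a vertex $v$ admits an affine function that vanishes at $v$ and is negative at all other vertices. A large multiple of it satisfies (10) at the vertices. It then satisfies (10) on $Q$, since $\ell(x)+\|x-v\|_\infty$ is convex.

*At a vertex, the variables $y^\alpha$ multiply.* Here $y$ spans an extreme ray of $\widehat Q$. The decomposition $2y=(y+y^\alpha)+(y-y^\alpha)$ forces $y^\alpha=\lambda_\alpha y$ for some scalar $\lambda_\alpha$. The equations in (8) become $\lambda_\emptyset=1$ and $\lambda_{\alpha i}=\lambda_\alpha v_i$. Hence $\lambda_\alpha=v^\alpha$. These values do satisfy (8), because $|v^\alpha|\le1$.

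Condition (9) now reads $h(v)\in c$, and the output is $g(v)$. ∎

### 3.3 Negation by a single rejection

Let $\varepsilon$ be the least distance between distinct elements of $D$. Since $0,1\in D$, we have $0<\varepsilon\le1$. For $x\in D^k$, let $u_d(x)$ be the vector of all monomials of degree at most $d$ in $x_1,\dots,x_k,\varepsilon$. The *code of degree $d$* of $R\subseteq D^k$ is

$$
[R]_d=\operatorname{Conic}\{u_d(x)\mid x\in R\}.
$$

**Lemma 4.** *Let $d\ge2$. The code $[D^k\setminus R]_d$ is obtained from $[R]_{d+2}$, $[D^k]_{d+2}$ and $\neg[D^k]_d$ by fixed maps, a sum and one rejection.*

The idea is to place one point just outside each facet of $\neg[D^k]_d$. Adding the points indexed by $R$ covers their facets. Rejection then returns the normals of the uncovered facets.

*Proof.* Write $u_x=u_d(x)\in\mathbb R^L$. Then $\|u_x\|\ge1$ and $|\langle u_x,u_{x'}\rangle|\le L$. Let $w_x\in\mathbb R^L$ be the coefficient vector of the polynomial $x'\mapsto-\|x-x'\|^2$, so that $\langle w_x,u_{x'}\rangle=-\|x-x'\|^2$. Put

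$$
\eta=\frac{\varepsilon^2}{4L^2},\qquad p_x=w_x+\eta u_x.
$$

The vector $p_x$ is a fixed rational linear function of $u_{d+2}(x)$. We can therefore form

$$
a=\operatorname{Conic}\{p_x\mid x\in D^k\},\qquad b_0=\neg[D^k]_d,\qquad b=b_0+\operatorname{Conic}\{p_x\mid x\in R\}.
$$

We prove that $a\,\neg\, b=[D^k\setminus R]_d$.

It suffices to find the residual of $y=\sum\lambda_xp_x$, where $\lambda_x\ge0$ and $\sum\lambda_x=1$. For every $x'\in D^k$,

$$
\langle y,u_{x'}\rangle\le-(1-\lambda_{x'})\varepsilon^2+\eta L.\tag{11}
$$

The right side is at most $-\varepsilon^2/4$ when $\lambda_{x'}\le\frac12$. So if no coefficient exceeds $\frac12$, then $y\in b_0$ and the residual is zero. Otherwise exactly one coefficient $\lambda_x$ exceeds $\frac12$.

Suppose that $x\in R$. In the combination $y-(2\lambda_x-1)p_x$, the coefficients are non-negative and none exceeds half their sum. This vector therefore lies in $b_0$. Hence $y\in b$, and the residual is again zero.

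Suppose that $x\notin R$, and put $\tau=\langle y,u_x\rangle/\|u_x\|^2$. If $\tau\le0$, then $y\in b_0$. Otherwise (11) gives $0<\tau\le\eta L$. The vector $y-\tau u_x$ is orthogonal to $u_x$, and for $x'\ne x$,

$$
\langle y-\tau u_x,u_{x'}\rangle\le-\varepsilon^2/4+\eta L^2=0.
$$

Thus $y-\tau u_x\in b_0\subseteq b$. Also $u_x\in\neg b$: its inner products with $b_0$ are non-positive by definition, and those with $p_{x'}$, $x'\in R$, are negative by (11). By Moreau's theorem, the residual of $y$ is $\tau u_x$.

Every non-zero residual is therefore a positive multiple of some $u_x$ with $x\notin R$. Each of these vectors occurs, since $y=p_x$ gives $\tau=\eta>0$. ∎

### 3.4 The compiler

We now turn a program with $q$ blocks into a circuit, keeping track of the total depth.

*Step 1: the coordinates.* The cone representing $a_i\cap[-1,1]^n$ is the linear system

$$
\{(t,x)\mid x\in a_i,\ -t\le x_l\le t\text{ for all }l\}.
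$$

Apply Lemma 3 to it with $g(v)=(1,v_l,v_l^2)$ and $h=0$. Sum over all $i$ and $l$, and add the constant $\langle\{0,1\}\rangle$. This gives $\langle D\rangle=\widehat{Q_1}$, where $Q_1=\operatorname{conv}\nu(D)$, at depth $9$.

*Step 2: the gap.* The cone representing $Q_1\times Q_1$ is the linear system given by $(t,v),(t,v')\in\widehat{Q_1}$. The vertices of this product are the points $\nu(x,x')$ with $x,x'\in D$. Lemma 3 gives, at depth $18$, the wedge

$$
c=\operatorname{Conic}\{(x-x',(x-x')^2)\mid x,x'\in D\}=\{(t,s)\mid s\ge\varepsilon|t|\}.
$$

The condition $(s,-t)\in\neg c$ says $|s|\le\varepsilon t$. Together with $(t,s)\in c$, it is equivalent to $t\ge0$ and $s=\varepsilon t$. One more linear system therefore gives the cone representing $Q_1^k\times\{\varepsilon\}$, for every required $k$, at depth $21$.

*Step 3: atoms.* The vertices of $Q_1^k\times\{\varepsilon\}$ are the points $(\nu(x),\varepsilon)$ with $x\in D^k$. Lemma 3 now gives $[D^k]_d$ and the codes of the relations $p(x)\ge0$ and $h(x)\in a_i$, for every required $d$, at depth $28$. The polars $\neg[D^k]_d$ have depth $29$.

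*Step 4: logic.* Disjunction is the sum of codes. Existential quantification deletes the monomials containing the quantified variable, and lowering the degree also deletes coordinates. None of these adds depth. By Lemma 4, a negation adds one to the depth and uses up two degrees.

In disjunctive normal form, the quantifier-free part of $\psi$ needs only disjunctions and two nested negations. Each universal block needs two more negations, and there are at most $(q+1)/2$ such blocks. Starting from a sufficiently large degree, we obtain the code of $\{x\in D^k\mid\psi(x)\}$ in any prescribed degree, at depth at most $29+2+(q+1)=q+32$.

*Step 5: output.* If $d\ge\deg g$, then $g(x)$ is a fixed linear function of $u_d(x)$. A map produces the clause (1), and sums combine the clauses.

By Sect. 2.2, this proves the right inequality in (2).

### 3.5 Quantifiers over all real numbers

It remains to prove that conditions (2) and (3) of Theorem 1 are equivalent.

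A program is plainly arithmetically bounded. The set $D$ is first-order definable, since a vertex of a polytope is a point of it that is not the midpoint of two distinct points of it. Carathéodory's theorem makes the conic hull in (1) first-order as well.

Conversely, let $\varphi(u)$ define an operation with values in $\mathbb R^m$ whose output has a frame over $D_j$. The finite relation $G_i=a_i\cap D^{n_i}$ is a frame of $a_i\subseteq\mathbb R^{n_i}$. In $\varphi$, replace membership in $a_i$ by the statement that the vector is a non-negative combination of $n_i$ members of $G_i$.

Apply the natural–active collapse to the finite relations $G_1,\dots,G_s,D$. It gives an equivalent formula $\psi(u)$ with quantifiers over $D$. Membership in $D$ and in $G_i$ is expressible by frame formulas, so we may take $\psi$ to be a frame formula. The output equals $\operatorname{Conic}\{u\in D_j^m\mid\psi(u)\}$, which is a program as in Sect. 2.5.

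All the constructions are effective. This completes the proof of Theorem 1. ∎

## 4 Depth and recurrence

### 4.1 Every population adds computing power

We prove Theorem 2 by restricting a circuit to inputs that encode bits.

Let $X=\{1/n,2/n,\dots,1\}$ and $R\subseteq X^k$, and take the inputs to be $\langle X\rangle$ and $\langle R\rangle$. By Sect. 2.3, $D$ has $O(n)$ elements and does not depend on $R$. For a fixed vector $u$, Carathéodory's theorem expresses $u\in\langle R\rangle$ as a disjunction of polynomially many conjunctions of the bits "$x\in R$".

Suppose that a circuit of depth $r$ decides a property of these inputs. Convert it into a program with $r+1$ blocks. Its output is non-empty exactly when some clause selects an $x$ with $g(x)\ne0$. Expand this condition, and every quantifier block, as a disjunction or conjunction over a power of $D$. The result is a Boolean circuit of size polynomial in $n$ and depth at most $r+6$ in the bits of $R$.

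*Proof of (1).* Suppose that every operation of depth $r+1$ also has depth at most $r$. Replacing the gates of an arbitrary circuit in order, we find that every circuit is equivalent to one of depth at most $r$. By (6) and Theorem 1, the property (3), with quantifiers over $X$, is decided by a circuit for each $k$. It would then have polynomial-size Boolean circuits of depth $r+6$ for every $k$. This contradicts Sipser's theorem.

*Proof of (2).* For $R\subseteq X$, the cone $\langle R\rangle\subseteq\mathbb R^3$ has exactly $|R|$ extreme rays. A circuit deciding the parity of this number would contradict the theorem of Furst, Saxe and Sipser.

*Proof of (3).* Consider the operations of the form (4) in which each $c_i$ is an input, the polar of an input or a constant. They have depth at most three. Adding variables and equations shows that this class is closed under maps, sums and intersections. It is also closed under polars, because the polar of (4) is

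$$
\Big\{u\ \Big|\ M^Tu=\sum_iA_i^Tz_i\text{ for some }z_i\in\neg c_i\Big\}.
$$

If rejection belonged to this class in arbitrarily large dimensions, it would do so in every dimension, by embedding. Every circuit would then be equivalent to one of depth at most three, contrary to (1). ∎

### 4.2 Recurrent networks

A *recurrent circuit* has finitely many state cones, initially empty. At each time step they are updated by circuits that read the fixed inputs and the previous states. It halts when one designated state first becomes non-empty, and returns another designated state.

**Corollary.** *A partial operation on cones of fixed dimensions is computed by a recurrent circuit if and only if it is computed by a machine over the ordered real field, with rational constants, in the sense of Blum, Shub and Smale (1989). The machine receives the lexicographically ordered canonical frames and returns a frame of the output.*

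*Proof.* The proof of Lemma 1 is an algorithm for a frame of a rejection. A machine can therefore simulate a recurrent circuit.

For the converse, represent a list $(x_0,\dots,x_L)$ of real numbers by

$$
c=\operatorname{Conic}\{(1,i,i^2,x_i)\mid 0\le i\le L\}.
$$

As in (6), entry $i$ exists and equals $x$ exactly when $(1,i,i^2,x)\in c$. The generators span extreme rays, so $F(c)$ contains a positive multiple of each. The indices and entries are thus quotients of coordinates of $F(c)$.

Consider a first-order update of finitely many lists in which each new index or entry requires boundedly many field operations. After clearing denominators, it is arithmetically bounded, so Theorem 1 gives a circuit for it. This covers an arithmetic step, a sign test and a shift, with the control state kept in a list of length one. It also covers appending the lexicographically next vector of $F(a_i)$ to a list. Likewise, a circuit can remove the first vector from a list and add its ray to an output cone. A recurrent circuit can therefore load the inputs, run the machine and assemble the output. ∎

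## 5 The algebra without maps and constants

Nilsson (2023) proves the identities

$$
a\,\llcorner\, b=a\,\neg\,(a\,\neg\, b),\qquad a\cap b=a\,\neg\,\big((b\,\neg\, a)+(a\,\neg\, b)\big).
$$

Projection and intersection are therefore pure terms. So are $\operatorname{span}(a)=a+(-a)$ and, for a subspace $Z$, the cone $a\cap Z^\perp=a\cap(a\,\neg\, Z)$. The value of a pure term lies in the span of its arguments and does not depend on the surrounding space.

We first replace maps and constants by a few reference rays. An identity, however, must also hold when arbitrary cones are substituted for these rays. Most of this section deals with that difficulty.

### 5.1 Transmission maps by rejections and sums

Let $V$ be a finite-dimensional Hilbert space. In $V^N$, let $E_i$ be the $i$th factor and $\Delta=\{(v,\dots,v)\}$ the diagonal. Identify $V^n$ with $E_1+\dots+E_n$, and let integer matrices act on the blocks.

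**Lemma 5.** *Let $M$ be an integer $m\times n$ matrix and $N>2\max(m,n)$. There is a pure term in $a,\Delta,E_1,\dots,E_N$, independent of $V$, whose value is $Ma$ for every cone $a\subseteq V^n$.*

*Proof.* For $i\ne j$, put

$$
L^+_{ij}=\Delta\,\llcorner\,(E_i+E_j),\qquad L^-_{ij}=(E_i+E_j)\,\neg\, L^+_{ij}.
$$

The subspace $L^\pm_{ij}$ consists of the vectors with $v$ in block $i$, $\pm v$ in block $j$, and zero elsewhere. The following terms apply an assignment to every point of $a$.

| Assignment | Term |
|---|---|
| Erase: $x_i:=0$ | $a\,\neg\, E_i$ |
| Copy: $x_j:=x_i$ | $(a+E_j)\cap(L^-_{ij})^\perp$ |
| Move: $x_j:=x_j\pm x_i$, then $x_i:=0$ | $(a+L^\mp_{ij})\cap E_i^\perp$ |

Put $s=\max(m,n)$. Accumulate $Mx$ in blocks $s+1,\dots,s+m$ by repeatedly copying an input block to block $2s+1$ and moving it with the required sign. Then erase the inputs and move the results to the first $m$ blocks. ∎

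Define the *reference rays* of $\mathbb R^N$ by

$$
\rho_0=\mathbb R_+(1,\dots,1),\qquad \rho_i=\mathbb R_+e_i\quad(1\le i\le N).
$$

Their spans are $\Delta$ and the $E_i$ for $V=\mathbb R$. A rational constant cone is a sum of images of $\rho_1$ under integer matrices. Consequently, *a circuit of width $w$ is equivalent to a pure term in its inputs and $\rho_0,\dots,\rho_N$, for every $N>2w$.*

### 5.2 Reference rays from arbitrary cones

**Lemma 6.** *For $N\ge5$, there are pure terms $\tilde\rho_0,\dots,\tilde\rho_N$ in variables $c_0,\dots,c_N$ with the following properties.*

1. *For any values of the variables, there are mutually orthogonal isometric copies $H_1,\dots,H_m$ of $\mathbb R^N$, with $m\ge0$, such that each $\tilde\rho_i$ is the sum of the $m$ copies of $\rho_i$.*
2. *If $c_i=\rho_i$ for every $i$, then $\tilde\rho_i=\rho_i$ for every $i$.*

*Proof. Step 1: a space of the form $V^N$.* The subspaces

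$$
U_1=\operatorname{span}(c_1),\qquad U_i=\operatorname{span}(c_i)\,\neg\,\operatorname{span}(c_1+\dots+c_{i-1})
$$

are mutually orthogonal. Write $P_i=P_{U_i}$, and put $Y=\operatorname{span}(c_0)\,\llcorner\,(U_1+\dots+U_N)$. For $i\ne j$, choose a third index $k$ and let

$$
Z_{ij}=\big(Y\,\llcorner\,(U_i+U_k)+Y\,\llcorner\,(U_j+U_k)\big)\cap(U_i+U_j).
$$

This subspace contains $(P_i-P_j)Y$. Define

$$
\Delta=Y\cap\Big(\sum_{i\ne j}Z_{ij}\Big)^\perp,\qquad E_i=\Delta\,\llcorner\, U_i.
$$

For $y\in\Delta$, we have $\langle y,(P_i-P_j)y\rangle=0$ and $y=\sum P_iy$. Hence $\|P_iy\|^2=\|y\|^2/N$. Each $\sqrt N P_i$ is thus an isometry of $\Delta$ onto $E_i$. These isometries identify $\sum E_i$ with $V^N$, where $V=E_1$, and identify $\Delta$ with the diagonal.

*Step 2: a cone with an orthonormal frame.* Put $c'=c_1\cap V$ and $c=c'\cap\big(-(V\,\neg\, c')\big)$. Any two vectors of $c$ have non-negative inner product. In particular, $c$ contains no line and is generated by the unit vectors on its extreme rays.

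Write $Tx=x-P_cx$, and let

$$
b=\operatorname{Conic}\{T(x+y)-Tx\mid x\in V,\ y\in c\}.
$$

To obtain $b$, reject $c\times c$ from $\{(x+y,x)\mid x\in V,\ y\in c\}$ and subtract the second block from the first. By Lemma 5, $b$ is a pure term. Define

$$
o=c\cap\operatorname{span}(b\,\neg\, c)^\perp.
$$

Since $b\,\neg\, c\subseteq\neg c$, the cone $o$ is generated by those extreme unit vectors of $c$ that it contains. We show that each of these is orthogonal to all other extreme unit vectors.

Let $u\ne u'$ be extreme unit vectors with $t=\langle u,u'\rangle>0$, and put $w=u-tu'$. Choose $z\in V$ orthogonal to $u'$ and with negative inner product with every other extreme unit vector. For all sufficiently small $\delta\ge0$,

$$
u'+z+\delta u=(1+\delta t)u'+(z+\delta w)
$$

is a Moreau decomposition for $c$. Thus $T(u'+z+\delta u)-T(u'+z)=\delta w$, and $w\in b$.

On the other hand, $w\notin c$, since $u=w+tu'$ is extreme. So $\zeta=Tw$ is a non-zero vector of $b\,\neg\, c$, and

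$$
0<\|\zeta\|^2=\langle\zeta,w\rangle=\langle\zeta,u\rangle-t\langle\zeta,u'\rangle\le-t\langle\zeta,u'\rangle.
$$

Hence $u'\notin o$. It follows that $o$ has an orthonormal frame $u_1,\dots,u_m$.

*Step 3: the rays.* Put $\tilde\rho_0=o\,\llcorner\,\Delta$ and $\tilde\rho_i=\tilde\rho_0\,\llcorner\, E_i$. Assertion (1) holds with

$$
H_j=\{(\xi_1u_j,\dots,\xi_Nu_j)\mid\xi\in\mathbb R^N\}.
$$

If $c_i=\rho_i$ for every $i$, then $Z_{ij}=\mathbb R(e_i-e_j)$, $\Delta=\operatorname{span}(\rho_0)$ and $c=\rho_1$. On $V=\mathbb R$, the map $Tx=\min(x,0)$ is non-decreasing. Hence $b\subseteq c$ and $o=\rho_1$, which proves (2). ∎

### 5.3 Separating the copies

Keep the notation above. Let $W=\operatorname{span}(o)$, and let $\pi_j$ be the orthogonal projector onto $H_j$. An input cone may still couple different copies $H_j$. The next lemma removes this coupling.

**Lemma 7.** *If $n\ge1$ and $N>4n+6$, there is a pure term $\sigma$ in $a,c_0,\dots,c_N$ whose value is always $\sum_{j=1}^m\pi_j(a\cap W^n)$.*

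*Proof.* The spans of the $\tilde\rho_i$ are the diagonal and the factors of $W^N$. Lemma 5 therefore supplies block maps over $W$. Formula (4) supplies block linear systems, with polars taken relative to the appropriate $W^k$.

Identify $W$ with $\mathbb R^m$ and $o$ with $\mathbb R^m_+$. Consider $x,x'\in W^n$ and $p,p'\in W$ subject to

$$
x+x'\in a\cap W^n,\qquad p\pm x_i\in o,\qquad p'\pm x_i'\in o\quad(1\le i\le n).
$$

These conditions imply $p,p'\in o$. Append the block $p-p'$ and project onto $W^{2n+2}\times o$. The result is the conic hull of the points $(x,x',p,p',v)$ with $v=\max(p-p',0)$.

At each such point, $p-v=\min(p,p')\ge0$. Intersecting the hull with the subspace $p=v$ therefore leaves the hull of those points for which $p$ and $p'$ have disjoint supports.

For these points, $x=\sum_{j\in J}\pi_j(x+x')$, where $J$ is the support of $p$. Conversely, every such truncation of a vector of $a\cap W^n$ occurs, by choosing $p$ large on $J$ and $p'$ large off $J$. Deleting all blocks other than $x$ gives the stated sum. ∎

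### 5.4 Undecidability of the identities

We can now prove Theorem 3. Fix a $\Sigma^0_1$-complete set $K\subseteq\mathbb N$ and a polynomial $p(k,x_1,\dots,x_l)$ representing it.

For a cone $a\subseteq\mathbb R^3$, let $X(a)$ be the set of real $x$ such that $(1,x,x^2)$ spans an extreme ray of $a$. This set is finite and first-order definable. Consider the following first-order property of $a$ and a cone $b\subseteq\mathbb R^2$:

> Every non-zero $x\in X(a)$ satisfies $x-1\in X(a)$, and there are $t\in\mathbb R$ and $x_1,\dots,x_l\in X(a)$ with $(1,t)\in b$ and $p(t,x_1,\dots,x_l)=0$.

By Theorem 1, a circuit decides it. Let $f_k$ be this circuit with $b$ replaced by the constant ray through $(1,k)$. Its width $w$ does not depend on $k$.

Since $X(a)$ is finite, the first condition forces $X(a)\subseteq\mathbb N$. Every set $\{0,\dots,L\}$ occurs, with $a=\langle\{0,\dots,L\}\rangle$. Hence $f_k$ is identically empty if and only if $k\notin K$.

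Fix $N=N_0>\max(2w,18)$. By Sect. 5.1, $f_k$ is given by a pure term $t_k(a,\rho_0,\dots,\rho_N)$, computable from $k$. With $\sigma$ from Lemma 7 for $n=3$, consider the pure identity

$$
t_k(\sigma,\tilde\rho_0,\dots,\tilde\rho_N)=a\,\neg\, a.\tag{12}
$$

Its right side is $\{0\}$. For any values of the variables, Lemmas 6 and 7 show that every argument of $t_k$ is a sum of cones in $H_1,\dots,H_m$. By (5), pure terms act separately on orthogonal summands. The left side of (12) is therefore

$$
\sum_{j=1}^m f_k\big(\pi_j(a\cap W^3)\big),
$$

with the $j$th term evaluated in $H_j$.

If $k\notin K$, then (12) holds in every Hilbert space. If $k\in K$, it fails in every Hilbert space of dimension at least $N_0$: take $c_i=\rho_i$ and an $a$ with $f_k(a)\ne\{0\}$. The set of identities is thus $\Pi^0_1$-hard.

Finally, a counterexample to an identity consists of finitely many frame vectors, which span a finite-dimensional subspace. For a fixed dimension and a fixed number of vectors, its existence is a sentence about the real field, by Theorem 1. Tarski's theorem decides this sentence. Running through all admissible dimensions and numbers of vectors enumerates the false identities. The true identities therefore form a $\Pi^0_1$-complete set. A recursively enumerable axiomatization would make this set recursively enumerable, which is impossible. ∎

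## 6 Results

For exact operations on finitely generated cones, with rational maps and constants, feedforward circuits and programs define the same operations. Each can be translated effectively into the other. One rejection corresponds to one block of quantifiers, up to an additive constant independent of the dimensions, the polynomial degrees and the length of the program.

Width cannot replace depth, and no feedforward circuit counts extreme rays modulo two. Recurrence raises the power to that of machines over the real numbers. Maps and constants can be replaced by $N+1$ fixed rays in a larger space. Even without those rays, the identities of the algebra are undecidable in all sufficiently large dimensions.

## 7 Discussion

### 7.1 Algebras and query languages

Theorem 1 is an analogue of Codd's (1972) equivalence between relational algebra and relational calculus. Codd's algebra has union, difference and selection as primitives. Here they have to be recovered from operations on convex sets.

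The reduction in Sect. 3.5 rests on the theorem of Benedikt and Libkin (2000). Querying semi-linear sets through finite representations goes back to Vandeurzen et al. (1998). The new step is the realization of such queries by conic rejection, in Lemmas 2–4.

Some ingredients of that step have precedents. The constraints (8) are of the lift-and-project type of Sherali and Adams (1990) and Lovász and Schrijver (1991). They multiply correctly at the vertices, and complementarity discards all other points. The map $\nu$ is a form of the paraboloid lifting of computational geometry. Jeroslow (1985) related nested linear programs to the polynomial hierarchy, an earlier link between nested convex optimization and alternation.

The corollary on recurrence follows the pattern of Chandra and Harel (1980). Siegelmann and Sontag (1995) proved universality for recurrent networks of individual neurons.

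### 7.2 Subspaces and algebras of concepts

For subspaces, rejection equals $(a+b)\cap b^\perp$, and the identities valid in all finite dimensions are decidable (Herrmann, 2010). Bonchi et al. (2021) give a complete diagrammatic calculus for equality of given polyhedral cones, and define the polar within it. Leemhuis et al. (2020) study the logic of cones under sum, intersection and polar. Theorem 2(3) shows that rejection goes beyond those three operations, and Theorem 3 shows that decidability is lost in the passage from subspaces to cones.

Lemma 5 and the first step of Lemma 6 adapt von Neumann's coordinate frames and their construction by lattice terms; see Herrmann and Ziegler (2016). Subspace terms alone leave the multiplicity space $V$ undetermined. The extraction of an orthonormal frame, followed by Lemma 7, reduces it to independent scalar copies. Integers encoded on a parabola also appear in recent work on entropy cones (arXiv:2612.24922).

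Convex embeddings of knowledge bases have been studied by Gutiérrez-Basulto and Schockaert (2018), who require logical rules to hold at all points of the regions. In Example 1, only the extreme rays stand for facts. This is why convexity places no restriction on first-order queries there.

### 7.3 A programming language and its limits

The compiler and the disassembler envisaged by Nilsson both exist for the exact algebra. A disassembler can always produce a program. It cannot produce a computable normal form shared by all equivalent circuits, since that would decide the identities.

These theorems make no claim about biological feasibility. The compiler uses signed maps and polars within a finite-dimensional workspace, and it need not preserve sparsity. Its intermediate frames can be large. Lemma 4 uses displacements of order $\varepsilon^2$, and vertex selection is discontinuous, so we claim no tolerance to noise.

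## 8 Conclusions

Within the exact model of finitely generated cones, conic rejection supplies three things that convexity appears to exclude: access to individual generators, multiplication and negation. Feedforward circuits consequently decide precisely the first-order properties of their inputs, and the number of adaptive populations measures logical depth. The same power rules out a complete effective list of the laws of the algebra. It remains open which part of the language survives when populations are required to be sparse and to tolerate noise.

## References

M. Benedikt and L. Libkin. Relational queries over interpreted structures. *J. ACM*, 47(4):644–680, 2000.

L. Blum, M. Shub, and S. Smale. On a theory of computation and complexity over the real numbers. *Bull. Amer. Math. Soc.*, 21(1):1–46, 1989.

F. Bonchi, A. Di Giorgio, and P. Sobociński. Diagrammatic polyhedral algebra. arXiv:2105.10946, 2021.

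A. K. Chandra and D. Harel. Computable queries for relational data bases. *J. Comput. System Sci.*, 21(2):156–178, 1980.

E. F. Codd. Relational completeness of data base sublanguages. In *Data Base Systems*, pages 65–98. Prentice-Hall, 1972.

M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 17:13–27, 1984.

V. Gutiérrez-Basulto and S. Schockaert. From knowledge graph embedding to ontology embedding? arXiv:1805.10461, 2018.

C. Herrmann. On the equational theory of projection lattices of finite von Neumann factors. *J. Symbolic Logic*, 75(3):1102–1110, 2010.

C. Herrmann and M. Ziegler. Computational complexity of quantum satisfiability. *J. ACM*, 63(2), article 19, 2016.

R. G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Math. Programming*, 32:146–164, 1985.

S. C. Kleene. Representation of events in nerve nets and finite automata. In *Automata Studies*, pages 3–41. Princeton University Press, 1956.

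M. Leemhuis, Ö. L. Özçep, and D. Wolter. Orthologics for cones. arXiv:2008.03172, 2020.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1(2):166–190, 1991.

Yu. V. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Dokl.*, 11:354–358, 1970.

W. S. McCulloch and W. Pitts. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.*, 5:115–133, 1943.

J.-J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris*, 255:238–240, 1962.

M. N. P. Nilsson. Information processing by neuron populations in the central nervous system: A theory of the mathematical structure of data and operations. arXiv:2309.02332, 2023; revised 2026.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3):411–430, 1990.

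H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.*, 50(1):132–150, 1995.

M. Sipser. Borel sets and circuit complexity. In *Proc. 15th ACM Symposium on Theory of Computing*, pages 61–69, 1983.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

*Universal linear images of entropy and rank cones*. arXiv:2612.24922, 2026.

L. Vandeurzen, M. Gyssens, and D. Van Gucht. An expressive language for linear spatial database queries. In *Proc. 17th ACM Symposium on Principles of Database Systems*, pages 109–118, 1998.
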